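\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title[Exact likelihood-free inference]{Exact likelihood-free inference in exponential families with unknown carrier and link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Likelihood-free methods usually involve a tolerance, a normal approximation or an estimation error. We show that all three can be avoided when the summary statistic follows an exponential family, even if the carrier measure and the natural parameter are both unknown. Given only the observed summary and a simulator, the acceptance decision of Barker's algorithm for the true posterior can be simulated exactly. Finite fourth moments suffice, and no bound on any feature of the model has to be supplied. For $r$ summaries and proposals on the usual Metropolis--Hastings scale, a step takes $O(r^3\log r)$ simulations on average and needs only convex optimisation. A second exact rule, which needs more computation, takes $O(r\log r)$ simulations, and order $r$ is necessary. In contrast, exact bounded likelihood estimates computed at one parameter value at a time need exponentially many simulations.
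\end{abstract}

\maketitle

Approximate Bayesian computation (ABC) is used for models which can be simulated but whose likelihood cannot be evaluated. In its basic form it waits for a simulated summary statistic to fall within a tolerance $\epsilon$ of the observed one. For $r$ continuous summaries this takes about $\epsilon^{-r}$ simulations, and every positive tolerance leaves a bias \citep{bvw15}. The bias can be removed by allowing negative weights \citep{tk15}, but there are general obstacles to making such estimates non-negative \citep{jt15}.

Several methods dispense with the tolerance. The synthetic likelihood of \citet{wood10} treats the summaries as normal, and has a version which is exact when they are \citep{price18}. \citet{fasiolo18} use a saddlepoint approximation instead. \citet{cgnp18,cgnp20} reweight simulated replicates until their weighted mean equals the observed summary, and form an empirical likelihood from the weights. Their method asks only for the observed summary and a simulator. Its posterior is consistent, but it is not the true posterior, and the estimated likelihood is zero unless the observed summary lies in the convex hull of the replicates.

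Another group of methods estimates likelihood ratios by classification \citep{pnc14,thomas22,kr23}, or fits an exponential family to the simulations \citep{pd22}. Even when the fitted family is correct, the estimation error passes into the posterior. The auxiliary variable algorithms of \citet{moller06} and \citet{murray06} are exact for exponential families, but they need the natural parameter as a known function of the model parameter. A simulator does not provide this function. For normal summaries, knowing it would amount to knowing their mean and covariance.

In this article we show that the inputs used by \citet{cgnp18} are enough for exact inference whenever the summary follows an exponential family. This is the semiparametric density ratio model of empirical likelihood theory \citep{qin98}. The summary may be discrete or continuous, bounded or unbounded. It need not be an average of independent terms, and its dimension is not tied to any sample size. We keep the idea of matching the observed summary by a combination of replicates. However, we draw the replicates at two parameter values, allow them to enter with either sign, and use them to simulate the acceptance decision directly.

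Our procedures are Bernoulli factories in the sense of \citet{ko94} and \citet{np05}. \citet{glr17} used such factories to run Barker's algorithm, given events whose probabilities are proportional to the likelihood. We prove that in the present setting such events are exponentially rare, so a different construction is required. To our knowledge, no exact algorithm with finite expected cost was previously available for this class of models, even when $r=1$.

The next section states the problem, and Section 2 defines two acceptance rules. Section 3 gives their properties and the lower bounds. Section 4 discusses the choice of summaries through examples, and Section 5 concludes. All proofs are in the Appendix.

\section{An exact likelihood-free acceptance step}

Let $P_\theta$ be the distribution of the summary $S\in\mathbb R^r$, let $s_o$ be its observed value, and let $\pi$ be the prior. We make two assumptions.
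\begin{itemize}
\item[(A1)] (Exponential family) $P_\theta(ds)=f_\theta(s)\,\nu(ds)$, where
\[
f_\theta(s)=\exp\{\eta(\theta)^Ts-\psi(\theta)\}
\]
and the carrier $\nu$ is not concentrated on a hyperplane.
\item[(A2)] (Moments) Each $P_\theta$ has finite fourth moments.
\end{itemize}
The carrier $\nu$, the link $\eta$ and the normaliser $\psi$ are unknown, and no smoothness is assumed of them. We can only draw independent values from $P_\theta$. The target is the posterior, which is proportional to $\pi(\theta)f_\theta(s_o)$.

An \emph{acceptance rule} uses $s_o$, auxiliary random numbers and an almost surely finite number of simulations to accept or reject a move from $\theta$ to $\theta'$. Write $\alpha(\theta,\theta')$ for its acceptance probability. The rule is \emph{exact} if
\begin{equation}\label{eq:db}
f_\theta(s_o)\,\alpha(\theta,\theta')=f_{\theta'}(s_o)\,\alpha(\theta',\theta).
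\end{equation}
When an exact rule is applied to proposals which are reversible for the prior, the resulting chain is reversible for the posterior. Equation \eqref{eq:db} implies that $\alpha$ is at most the Metropolis--Hastings probability $\alpha_{\rm MH}=\min\{1,f_{\theta'}(s_o)/f_\theta(s_o)\}$.

Fix $\theta$ and $\theta'$, and put $d=r+1$. A \emph{replicate} $(X,Y)$ is generated by drawing a uniform sign $Y$, simulating $S$ from $P_{\theta'}$ if $Y=1$ and from $P_\theta$ if $Y=-1$, and setting $X=(1,S^T)^T$. Let $\sigma(t)=1/(1+e^{-t})$. By (A1), there is an unknown $\beta\in\mathbb R^d$ with
\[
P(Y=y\mid X)=\sigma(y\beta^TX),\qquad \beta^Tx_o=\log\frac{f_{\theta'}(s_o)}{f_\theta(s_o)},
\]
where $x_o=(1,s_o^T)^T$. A random sign has \emph{log-odds} $t$ if it equals $1$ with probability $\sigma(t)$. For known $v\in\mathbb R^d$ and $c\in\mathbb R$, a \emph{label at $(v,c)$} is a sign with log-odds $\beta^Tv+c$.

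A label at $(x_o,0)$ is an exact acceptance decision. The simulator supplies labels only at random points, and for continuous summaries it never visits $x_o$, nor any point twice. Our task is to turn these into a label at a prescribed point.

We use two reductions. The first combines the labels of many replicates into an exact label at a point $V$ near $v$. This leaves the shorter vector $v-V$ to be dealt with. The second obtains an exact label at $v-V$ from estimates, consulting exact labels at $K(v-V)$ only $O(1/K)$ times on average. For large $K$, alternating the two gives a branching recursion which dies out.

\section{Definition of the acceptance rules}

Every call to a procedure below uses fresh replicates and random numbers. Arithmetic and maximisation of concave functions are taken to be exact. The log-likelihood of a batch of replicates is $\ell(\gamma)=\sum_i\log\sigma(Y_i\gamma^TX_i)$.

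\subsection{A pilot estimate and its correction}
The procedure $\mathsf{Pilot}(v)$ estimates $\beta^Tv$. It draws batches of sizes $n=2,4,8,\dots$, and stops at the first batch for which $\ell$ has a unique maximiser $b$ and
\begin{equation}\label{eq:stop}
\sup\{\ell(\gamma):|(\gamma-b)^Tv|=1/4\}\le \ell(b)-A_n,\qquad A_n=(d+3)\log(n+1).
\end{equation}
It returns $b^Tv$.

The procedure $\mathsf{Correct}(v,c,K)$ draws a sign with log-odds $c+\mathsf{Pilot}(Kv)/K$, and removes its bias by a rejection step. That step occasionally requests exact labels at $Kv$. It is constructed in the proof of Lemma~\ref{lem:correct}.

\subsection{Moving labels by erasure}
The procedure $\mathsf{Erase}(v,n)$ has three steps.
\begin{enumerate}
\item Let $b$ maximise $\ell$ for a batch of $n$ replicates. Fail if there is no unique maximiser.
\item Draw a second batch $(X_i,Y_i)$, $i=1,\dots,n$, and set
\[
G=\frac1n\sum_iX_iX_i^T,\qquad H=\sum_i\sigma'(b^TX_i)X_iX_i^T,\qquad a_i=X_i^TH^{-1}v.
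\]
Fail if $H$ is singular or $\max_i|a_i|>1$.
\item Draw a uniform sign $W$. Independently erase each $Y_i$ with probability $e_i(W,Y_i)$, where $e_i(w,y)=\max(0,wa_iy)\,\sigma(-yb^TX_i)$. With $I$ the set of erased indices, put
\[
V=\sum_{i\in I}\sgn(a_i)X_i,\qquad c_1=-b^TV+\sum_{i\notin I}\log\frac{1-e_i(1,Y_i)}{1-e_i(-1,Y_i)}.
\]
Fail if $(v-V)^TG^{-1}(v-V)>d\sqrt n$. Otherwise return $(W,V,c_1)$.
\end{enumerate}
When $v=x_o$, the weights $w_i=a_i\sigma'(b^TX_i)$ satisfy $\sum_iw_i=1$ and $\sum_iw_i(S_i-s_o)=0$. These are the constraints of \citet{cgnp18}, without non-negativity.

\subsection{The first rule}
Let $C_0\ge2$ be the numerical constant of Lemma~\ref{lem:correct}. The procedure $\mathsf{Label}(v,c)$ runs in rounds $j=1,2,\dots$, with $n_j=\lceil d^2(5/4)^j\rceil$ and $K_j=4C_0j^2$.
\begin{enumerate}
\item Run $\mathsf{Erase}(v,n_j)$. If it fails, go to the next round.
\item Let $W'=\mathsf{Correct}(v-V,c-c_1,K_j)$. Answer its requests for exact labels by recursive calls to $\mathsf{Label}$.
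\item If $W=W'$, return this sign. Otherwise go to the next round.
\end{enumerate}
The first rule accepts the move when $\mathsf{Label}(x_o,0)=1$.

\subsection{The second rule}
The second rule adds the observed summary to a batch of replicates, and reassigns the labels while keeping the two group totals almost fixed. Resampling given a sufficient statistic is familiar from conditional testing \citep{ds98,bj22}. Here the small change in the totals is corrected exactly.

Choose $m\ge3$ with $m\ge d\log m$, and put $k=\lceil m/(d\log m)\rceil$.
\begin{enumerate}
\item Set $(X_0,Y_0)=(x_o,-1)$ and draw replicates $(X_i,Y_i)$, $i=1,\dots,m$. For $y\in\{-1,1\}^{m+1}$ let $U(y)=\frac12\sum_{i=0}^my_iX_i$, and let $\Gamma=\sum_{i=0}^mX_iX_i^T$. The \emph{code} of $y$ is the vector $m^5\Gamma^{-1/2}U(y)$ with each coordinate rounded towards zero. The pseudo-inverse is used if $\Gamma$ is singular.
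\item Let $\mathcal C_\pm$ be the set of $y$ which have the same code as $Y=(Y_0,\dots,Y_m)$ and have $y_0=\pm1$. Continue with probability $\min(1,|\mathcal C_+|/|\mathcal C_-|)$, and otherwise reject.
\item Draw $Y'$ uniformly from $\mathcal C_+$ and put $\Delta=U(Y')-U(Y)$. Run $\mathsf{Correct}(\Delta,0,m^2)$ independently $k$ times, answering its requests by $\mathsf{Label}$.
\item If $B$ of the $k$ signs are positive, accept with probability $\min\{1,B/(k+1-B)\}$.
\end{enumerate}

\section{Exactness and Simulation Cost}

The cost is described by the following quantities, none of which is known to the algorithms. Let $J=E\{\sigma'(\beta^TX)XX^T\}$, and put
\[
\|u\|^2=u^TJu,\qquad \|v\|_*^2=v^TJ^{-1}v,\qquad L^4=\sup_{\|u\|=1}E(u^TX)^4 .
\]
Under (A1) and (A2), $J$ is positive definite and $L$ is finite. Section 4 gives conditions under which $L$ does not grow with $r$. By Minkowski's inequality,
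\begin{equation}\label{eq:four}
E\|X\|_*^4\le L^4d^2,
\end{equation}
so $\|x_o\|_*^2$ is of order $d$ for a typical observation. Throughout, $C$ denotes a constant which depends only on an upper bound for $L$ and may change from line to line. Assumptions (A1) and (A2) are in force in all statements.

The first lemma shows that the accuracy of the pilot is the same in every model. Only its cost varies.

\begin{lemma}\label{lem:pilot}
For every $v$, $E\exp\{2|\mathsf{Pilot}(v)-\beta^Tv|\}\le2$. The expected number of simulations is at most $Cz\log z$, where $z=d(1+\|v\|_*^2)$.
\end{lemma}

The second lemma is what makes a prior bound on $\beta$ unnecessary.

\begin{lemma}\label{lem:correct}
There are a numerical constant $C_0$ and a procedure $\mathsf{Correct}(v,c,K)$, defined for $K\ge6$, which returns a label at $(v,c)$. On average it uses at most $C_0$ runs of $\mathsf{Pilot}(Kv)$ and at most $C_0/K$ exact labels at points $(Kv,c')$, with offsets $c'$ of its choice.
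\end{lemma}

The \emph{record} of a run of $\mathsf{Erase}$ consists of the first batch, the $X_i$, the set $I$ and the labels which were not erased. It determines $V$, $c_1$ and whether the run succeeds.

\begin{lemma}\label{lem:erase}
The following hold for $\mathsf{Erase}(v,n)$.
\begin{itemize}
\item[(a)] Given the record of a successful run, $W$ is a label at $(V,c_1)$.
\item[(b)] If $n\ge d^2$, then $E(\|v-V\|_*^4;\ \text{success})\le Cd^2n$.
\item[(c)] If $n\ge C(d^2+\|v\|_*^2)$, then $E\{\sigma(-|\beta^TV+c_1|);\ \text{success}\}\ge1/3$.
\end{itemize}
\end{lemma}

These lemmas lead to the main result.

\begin{theorem}\label{thm:label}
For every $v$ and $c$, $\mathsf{Label}(v,c)$ terminates almost surely and returns $1$ with probability exactly $\sigma(\beta^Tv+c)$. The expected number of simulations, including those made in recursive calls, is at most
\[
C\,(d^2+\|v\|_*^2)\,d\log d .
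\]
\end{theorem}

For a proposal density $q$, take $v=x_o$ and
\[
c=\log\frac{\pi(\theta')q(\theta\mid\theta')}{\pi(\theta)q(\theta'\mid\theta)}.
\]
The resulting chain has the same law as the algorithm of \citet{barker65} run with the true likelihood, and hence the same mixing properties. This holds for every $s_o$, however far it lies from the simulated summaries. The only computations needed are linear algebra and logistic regression fits with at most one linear constraint.

The second rule makes the simulation cost nearly linear in $r$.

\begin{theorem}\label{thm:swap}
The second rule is exact for every $s_o$ and every admissible $m$. It uses at most $Cm(1+\|x_o\|_*^4/m^{10})$ simulations on average, and
\[
\int\{\alpha_{\rm MH}(\theta,\theta')-\alpha(\theta,\theta')\}\,P_\theta(ds_o)\le C\left(\frac{d\log m}{m}\right)^{1/2}.
\]
\end{theorem}

If the data come from the prior predictive distribution, the chain is stationary and the proposal does not depend on the data, then $s_o$ has law $P_\theta$ given $(\theta,\theta')$. The integral is therefore the acceptance rate lost by not knowing the likelihood. It can be made smaller than any given constant with $m=O(d\log d)$. To guarantee a positive acceptance probability at every $s_o$, one may use the first rule with probability $d^{-2}$. For typical observations this adds only $O(d\log d)$ simulations.

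No exact rule can improve on this by more than a logarithmic factor. Write $N(\theta,\theta')$ for the expected number of simulations used by a rule, and let
\[
D_\theta^2=(s_o-E_\theta S)^T\{\operatorname{var}_\theta(S)\}^{-1}(s_o-E_\theta S).
\]

\begin{theorem}\label{thm:lower}
Suppose a rule is exact in every model satisfying (A1) and (A2). Consider such a model in which $P_{\theta'}$ has a moment generating function near zero, and let $\theta\ne\theta'$. Whenever $\alpha(\theta,\theta')>0$,
\begin{equation}\label{eq:lower}
\frac{N(\theta,\theta')}{\alpha(\theta,\theta')}+\frac{N(\theta',\theta)}{\alpha(\theta',\theta)}\ge\frac{D_{\theta'}^2}{2}.
\end{equation}
If the integral in Theorem~\ref{thm:swap} is at most $1/(4L^4)$ for this rule, then the mean of $N(\theta,\theta')+N(\theta',\theta)$ over $s_o\sim(P_\theta+P_{\theta'})/2$ is at least $d/(8L^2)-1/2$.
\end{theorem}

Kernel ABC and empirical likelihood ABC both compute a bounded likelihood estimate from simulations at a single parameter value. The last result shows that any exact method of this form must have the convex hull restriction.

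\begin{theorem}\label{thm:hull}
Let $\hat f\in[0,1]$ be computed from $s_o$, auxiliary random numbers and an almost surely finite number $M$ of simulations from $P_\theta$. Suppose that in every model satisfying (A1) and (A2), $E_\theta\hat f/f_\theta(s_o)$ does not depend on $\theta$. If $P_\theta$ is normal, then almost surely $\hat f=0$ unless $s_o$ lies in the convex hull of the simulations, and
\[
P_\theta(\hat f>0)\le E_\theta(M)\exp(-D_\theta^2/2).
\]
\end{theorem}

For a typical observation $D_\theta^2$ is close to $r$. Such an estimate therefore needs at least $e^{r/2-o(r)}$ simulations for each non-zero value.

\section{Choice of Summary Statistics and Examples}

We first bound $L$. Suppose that
\[
E(u^TX)^4\le\kappa\{E(u^TX)^2\}^2\ \text{ for all }u,\qquad E(\beta^TX)^2\le R .
\]
The first condition holds when linear combinations of the summaries have bounded kurtosis under $P_\theta$ and $P_{\theta'}$. The second says that the log-likelihood ratio of the move is of order one, which is the usual scale for Metropolis--Hastings proposals. By the Paley--Zygmund and Markov inequalities, with probability at least $1/(8\kappa)$ we have both $(u^TX)^2\ge E(u^TX)^2/2$ and $(\beta^TX)^2\le8\kappa R$. Hence
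\[
\|u\|^2\ge\sigma'(\sqrt{8\kappa R})\,E(u^TX)^2/(16\kappa),
\]
and $L$ is bounded in terms of $\kappa$ and $R$ alone. Longer moves remain exact but can cost much more.

\subsection{Normal summaries}
Suppose $p$ statistics are normal, with unknown mean and covariance functions. Together with their squares and products they satisfy (A1), with $r=p(p+3)/2$. Quadratic functions of normal variables have bounded kurtosis, so $\kappa$ does not depend on $p$. This is the model behind the synthetic likelihood. Assumption (A1) continues to hold if the normal density is multiplied by an unknown weight function which is free of $\theta$, as happens under an unknown selection mechanism.

\subsection{Non-normal summaries and dependent data}
Whenever the data follow an exponential family, curved or not, and $S$ is its canonical statistic, (A1) holds and the target is the full-data posterior. Examples are independent Poisson counts with intractable means, and independent gamma variables with fixed unknown shapes and intractable scales. Another is the vector of transition counts of a finite Markov chain with a given initial state and a positive but intractable transition matrix, after redundant coordinates are removed.

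\subsection{Approximate exponential families}
Suppose $P_\theta$ and $P_{\theta'}$ are each within total variation distance $\delta$ of a pair satisfying (A1) and (A2), and that a rule uses $N$ simulations on average for that pair. Coupling the simulations one at a time shows that the two runs coincide with probability at least $1-\delta N$. This covers local moves when the summaries are asymptotically normal in total variation. It is a statement about a single step. We claim neither exactness nor almost sure termination outside (A1), and in particular not for the $g$-and-$k$ and ARCH examples of \citet{cgnp18}.

\section{Discussion}

We have shown that a simulator and an observed summary suffice for exact Markov chain Monte Carlo in exponential families about which nothing else is known. Up to a logarithmic factor, the number of simulations needed for a step is the number of summaries. Theorem~\ref{thm:hull} explains why the algorithms compare two parameter values directly.

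Some restriction such as (A1) is needed. The proof of Theorem~\ref{thm:lower} also applies when $P_{\theta'}$ is tilted by a smooth bump at $s_o$, and the lower bound diverges as the bump narrows. Thus no rule with finite expected cost and positive acceptance probability is exact for all models with smooth densities.

The constants in our constructions are large, and we have not tested them numerically. Implemented by enumeration, the second rule takes time exponential in $m$, and its acceptance guarantee is an average over the data. We do not know whether nearly linear simulation cost can be achieved with polynomial computation, or whether the logarithm in Theorem~\ref{thm:swap} can be removed.

\section*{Appendix}

The procedures $\mathsf{Pilot}$, $\mathsf{Correct}$, $\mathsf{Erase}$ and $\mathsf{Label}$ are unaffected by a linear change of coordinates in $\mathbb R^d$. In the proofs of the lemmas and of Theorem~\ref{thm:label} we therefore take $J=I$, so that both norms are Euclidean. A \emph{$p$-coin} is a Bernoulli variable with mean $p$. Expected costs of repeated independent calls are added using Wald's identity.

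We begin with a small-ball argument of the kind used by \citet{km15}.

\begin{lemma}\label{lem:reg}
For a batch of $n\ge Cd$ replicates, both of the following hold with probability at least $0.99$.
\begin{itemize}
\item[(i)] For every unit vector $w$, at least $n/L^4$ indices satisfy $\sigma'(\beta^TX_i)\ge1/(2L^4)$ and $|w^TX_i|\ge1$.
\item[(ii)] The function $\ell$ has a unique maximiser. For $d\le A\le n/C$, the inequality $\ell(\gamma)\ge\ell(\beta)-A$ implies $\|\gamma-\beta\|^2\le CA/n$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} The variable $\xi=\sigma'(\beta^TX)(w^TX)^2$ has $E\xi=1$ and $E\xi^2\le L^4/16$. By the Paley--Zygmund inequality, $P(\xi\ge1/2)\ge4/L^4$. Also $P\{(w^TX)^2>L^4\}\le1/L^4$. So each index satisfies the conditions in (i) with probability at least $3/L^4$. As $w$ varies, these events form a class of Vapnik--Chervonenkis dimension $O(d)$. The expected largest deviation of their frequencies from their probabilities is $O(\sqrt{d/n})$ \citep[Theorem 8.3.23]{v18}. Thus (i) holds with probability at least $0.995$.

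Since $E\|\nabla\ell(\beta)\|^2=nd$, we have $\|\nabla\ell(\beta)\|\le15\sqrt{nd}$ with probability at least $0.995$. Integrating $\sigma'(t+z)\ge e^{-|z|}\sigma'(t)$ twice gives
\[
\log(1+e^{t+z})-\log(1+e^t)-z\sigma(t)\ge\tfrac13\sigma'(t)\min(z^2,|z|).
\]
On the two events, it follows that for all $u$,
\[
\ell(\beta+u)-\ell(\beta)\le15\sqrt{nd}\,\|u\|-\frac{n}{6L^8}\min(\|u\|^2,\|u\|).
\]
This gives the bound in (ii) and the existence of a maximiser. By (i), $\ell$ is strictly concave. \hfill$\square$

\bigskip
\noindent{\it Proof of Lemma~\ref{lem:pilot}.} If $n\ge CA_n(1+\|v\|^2)$, Lemma~\ref{lem:reg}(ii) with $A=A_n$ shows that \eqref{eq:stop} holds with probability at least $0.99$. This condition is met for all $n\ge Cz\log z$. The batches are independent and double in size, so the cost bound follows.

For the accuracy, fix $n$ and condition on $X_1,\dots,X_n$. Let $p_\gamma(y)=\prod_i\sigma(y_i\gamma^TX_i)$. The normalising sum of \citet{sh87} satisfies
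\begin{equation}\label{eq:sht}
\sum_{y\in\{-1,1\}^n}\sup_\gamma p_\gamma(y)\le(n+1)^d .
\end{equation}
Indeed, for independent standard logistic variables $\xi_i$, the vector of signs of $\gamma^TX_i-\xi_i$ has law $p_\gamma$. So $\sup_\gamma p_\gamma(y)$ is at most the probability that some $\gamma$ produces the signs $y$. The sum is then at most the expected number of cells into which $n$ hyperplanes cut $\mathbb R^d$, and this never exceeds $(n+1)^d$.

Suppose that \eqref{eq:stop} holds and $\delta=|(b-\beta)^Tv|>1/4$. Concavity gives $\ell(\beta)\le\ell(b)-4\delta A_n$, and hence
\[
p_\beta(Y)e^{2\delta}\le e^{1/2-A_n}\sup_\gamma p_\gamma(Y).
\]
Summing over $Y$ and using \eqref{eq:sht}, this case contributes at most $e^{1/2}(n+1)^{-3}$ to $Ee^{2\delta}$. Therefore
\[
Ee^{2\delta}\le e^{1/2}\Big\{1+\sum_{j\ge1}(2^j+1)^{-3}\Big\}<2 .
\]
\hfill$\square$

\bigskip
\noindent{\it Proof of Lemma~\ref{lem:correct}.} We use two known Bernoulli factories.
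\begin{itemize}
\item[(F1)] If $\lambda>1$ and $\epsilon>0$ are known and $\lambda p\le1-\epsilon$, a $\lambda p$-coin can be made from at most $9.5\lambda/\epsilon$ independent $p$-coins on average \citep[Theorem 1]{huber16}.
\item[(F2)] A $p^{1/K}$-coin can be made from at most $1/p$ independent $p$-coins on average. At step $j=1,2,\dots$, flip a $p$-coin and return $1$ if it shows $1$; otherwise return $0$ with probability $1/(Kj)$. Correctness follows from the binomial series \citep{mendo19}.
\end{itemize}
Let $t=\beta^Tv+c$, and let $F$ be the law of $T=c+\mathsf{Pilot}(Kv)/K$. Write $Z=K|T-t|$. By Lemma~\ref{lem:pilot}, $Ee^{2Z}\le2$, and so $Ee^{-Z}\ge2^{-1/2}$ by Jensen's inequality. One exact label gives a $\sigma(\pm Kt+c'')$-coin for any known $c''$. Define
\[
\chi(u)=\sigma(Ku)^{1/K},\qquad\text{so that}\qquad \chi(u)=e^u\chi(-u),\quad \chi'(u)=\sigma(-Ku)\chi(u).
\]

\emph{The rejection step.} An attempt draws $T\sim F$ and then a sign $W$ with log-odds $T$. Let $F_w$ be the law of $T$ given $W=w$. The attempt is discarded with probability $\phi_W$, where
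\[
\phi_w=\int\{1-\chi(w(t-T))\}\,F_w(dT),
\]
and otherwise $W$ is returned. An attempt returns $w$ with probability $E\{\sigma(wT)\chi(w(t-T))\}$. The integrands for $w=1$ and $w=-1$ have ratio $e^Te^{t-T}=e^t$. Repeating attempts therefore produces a label at $(v,c)$.

Since $\log\sigma$ is $1$-Lipschitz,
\begin{equation}\label{eq:dens}
\frac{dF_w}{dF}=\frac{\sigma(wT)}{E\sigma(wT)}\le\frac{e^{Z/K}}{Ee^{-Z/K}}\le\sqrt2\,e^{Z/6}.
\end{equation}
Also $1-\chi(u)\le-\log\chi(u)\le e^{K|u|}/K$. Hence $\phi_w\le3/K\le1/2$, and at most two attempts are needed on average. It remains to make a $\phi_w$-coin while seldom using exact labels. We first multiply $\phi_w$ by
\[
\kappa_w=\int\sigma(Kw(t-T'))\,F(dT')\ge\tfrac12Ee^{-Z}>\tfrac13,
\]
and then divide this factor out.

\emph{A $\kappa_w\phi_w$-coin.} Draw $T\sim F_w$ and $T'\sim F$ independently, and let $Z'=K|T'-t|$. Put $u=w(t-T)$ and $u'=w(t-T')$. These are unknown, but $\delta=u'-u=w(T-T')$ is known. We need a coin with conditional mean $\{1-\chi(u)\}\sigma(Ku')$. The formula for $\chi'$ and the identity $\sigma(x)=e^x\sigma(-x)$ give
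\begin{equation}\label{eq:key}
\{1-\chi(u)\}\sigma(Ku')=\int_0^\infty\min\{1,e^{K(\delta-z)}\}\,h(z)\,\chi(u+z)\,dz,
\end{equation}
where
\[
h(z)=\begin{cases}\sigma(-K(u+z))\,\sigma(Ku'),&z\le\delta,\\ \sigma(K(u+z))\,\sigma(-Ku'),&z>\delta.\end{cases}
\]
The number $\Lambda=\int_0^\infty\min\{1,e^{K(\delta-z)}\}\,dz$ is known, and $\Lambda\le|\delta|+1/K\le(Z+Z'+1)/K$.

If $\Lambda>1$, simulate the left side of \eqref{eq:key} directly, using (F2) and one further label. If $\Lambda\le1$, return $0$ with probability $1-\Lambda$, using no label. Otherwise draw $z>0$ from the density $\min\{1,e^{K(\delta-z)}\}/\Lambda$, and return the product of an $h(z)$-coin and a $\chi(u+z)$-coin. The former takes two labels. By (F2), the latter takes at most $1+e^Z$ on average. In both cases the conditional expected number of labels is at most $\Lambda(3+e^Z)$. By \eqref{eq:dens} and $Ee^{2Z}\le2$, the mean of this bound is $O(1/K)$, with a numerical constant.

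\emph{Removing $\kappa_w$.} A $\kappa_w$-coin takes one pilot run and one label. Since $\frac43(1-\kappa_w)\le\frac89$, (F1) gives $\frac43(1-\kappa_w)$-coins at bounded expected cost. Choose $j\ge0$ with probability $\frac14(\frac34)^j$ and multiply $j$ such coins. The result has mean $\frac14\sum_j(1-\kappa_w)^j=1/(4\kappa_w)$. We flip this coin only when the $\kappa_w\phi_w$-coin shows $1$, which has probability at most $3/K$. The product is a $\phi_w/4$-coin which uses $O(1/K)$ labels on average. Finally, (F1) with $\lambda=4$ and $\epsilon=1/2$ gives a $\phi_w$-coin.

A draw from $F_w$ is obtained by generating pairs $(T,W)$ until $W=w$. This takes $1/P(W=w)$ pilot runs on average, and the mean of that quantity over the sign drawn at the start of the attempt is $2$. So the expected number of pilot runs is also bounded by a numerical constant. \hfill$\square$

\bigskip
\noindent{\it Proof of Lemma~\ref{lem:erase}.} (a) Condition on the first batch and on the $X_i$. Given $W=w$, the indices behave independently. With $\varepsilon_i=\sgn(a_i)$, index $i$ is erased with probability
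\begin{equation}\label{eq:er}
|a_i|\,\sigma(w\varepsilon_i\beta^TX_i)\,\sigma(-w\varepsilon_ib^TX_i).
\end{equation}
It is kept and shows $y$ with probability $\sigma(y\beta^TX_i)\{1-e_i(w,y)\}$. The values of \eqref{eq:er} at $w=1$ and $w=-1$ have ratio $\exp\{\varepsilon_i(\beta-b)^TX_i\}$. By Bayes' rule, the log-odds of $W$ given the record are $\beta^TV+c_1$.

(b) On success, $\|v-V\|^2\le\|G\|_{\rm op}\,d\sqrt n$. Bounding $G-EG$ in Frobenius norm and using \eqref{eq:four}, we get $E\|G\|_{\rm op}^2\le2L^4+2L^4d^2/n\le4L^4$.

(c) Let $n\ge C_1(d^2+\|v\|^2)$. The constants $C$ below do not depend on $C_1$, which is chosen last. Put $u_i=(\beta-b)^TX_i$. Apply Lemma~\ref{lem:reg}(ii) to the first batch, and Lemma~\ref{lem:reg}(i) and Markov's inequality to the second. With probability at least $0.9$, $b$ exists, (i) holds for the $X_i$, and
\[
\|G\|_{\rm op}\le C,\qquad\sum_i\|X_i\|^4\le Cnd^2,\qquad\sum_iu_i^4\le Cn\|\beta-b\|^4\le Cd^2/n .
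\]
Condition on a first batch and on $X_i$ with these properties. At most $C$ indices have $|u_i|>1$, and the others have $\sigma'(b^TX_i)\ge\sigma'(\beta^TX_i)/e$. For large $C_1$, (i) then shows that the smallest eigenvalues of $H/n$ and of $G$ are at least $1/C$. Consequently
\[
\rho^2:=\sum_ia_i^2=n\,v^TH^{-1}GH^{-1}v\le C\|v\|^2/n\le C/C_1 .
\]
We may assume $\rho\le1$, so the second step does not fail.

Write $p_i=\sigma(\beta^TX_i)$ and $\hat p_i=\sigma(b^TX_i)$. The two values of \eqref{eq:er} are $|a_i|p_i(1-\hat p_i)$ and $|a_i|\hat p_i(1-p_i)$. Since $t\mapsto\arcsin\sqrt{\sigma(t)}$ is $1$-Lipschitz,
\[
\big|\sqrt{p_i(1-\hat p_i)}-\sqrt{\hat p_i(1-p_i)}\big|=\big|\sin(\arcsin\sqrt{p_i}-\arcsin\sqrt{\hat p_i})\big|\le|u_i| .
\]
Thus erasure contributes at most $|a_i|u_i^2$ to the squared Hellinger distance between the two laws of the $i$th outcome. The other outcomes contribute at most $a_i^2$. The total variation distance $\tau$ between the laws of the record under $W=1$ and $W=-1$ therefore satisfies
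\[
\tau^2\le\sum_i(a_i^2+|a_i|u_i^2)\le\rho^2+\rho\Big(\sum_iu_i^4\Big)^{1/2}\le C\rho .
\]
By the calculation in (a), the conditional mean of $\sigma(-|\beta^TV+c_1|)$ is $(1-\tau)/2$.

Next, $v=\sum_ia_i\hat p_i(1-\hat p_i)X_i$ and $|p_i-\hat p_i|\le|u_i|$. Splitting into squared bias and variance, for either value of $W$,
\begin{align*}
E(\|V-v\|^2\mid W)&\le n\|G\|_{\rm op}\sum_ia_i^2u_i^2+\sum_i|a_i|\,\|X_i\|^2\\
&\le Cn\rho^2\Big(\sum_iu_i^4\Big)^{1/2}+\rho\Big(\sum_i\|X_i\|^4\Big)^{1/2}\le C\rho\,d\sqrt n .
\end{align*}
By Markov's inequality the third step fails with probability at most $C\rho$. The expectation in (c) is thus at least $0.9(\frac12-C\sqrt\rho)$, which exceeds $1/3$ for large $C_1$. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem~\ref{thm:label}.} First suppose that the recursive requests are answered by an oracle which returns exact labels. Given the record of a successful run of $\mathsf{Erase}$, the signs $W$ and $W'$ are independent. By Lemmas~\ref{lem:correct} and~\ref{lem:erase}(a), their log-odds $\lambda$ and $\lambda'$ add up to $\beta^Tv+c$. The round returns $w$ with probability $\sigma(w\lambda)\sigma(w\lambda')$, and these two probabilities have ratio $\exp(\beta^Tv+c)$. Their sum is at least $\sigma(-|\lambda|)$.

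Call $x=1+\|v\|^2/d^2$ the \emph{size} of the call. By Lemma~\ref{lem:erase}(c), there is $j_0$ with $(5/4)^{j_0}\le Cx$ such that round $j$ is reached with probability
\[
q_j\le(2/3)^{\max(0,\,j-j_0)} .
\]
So the call terminates and its output has the right law. Its expected number of requests is at most $\sum_jC_0/K_j<1/2$.

Let $x_j=1+K_j^2\|v-V\|^2/d^2$ if $\mathsf{Erase}$ succeeds in round $j$, and $x_j=0$ otherwise. Every request made in that round has size $x_j$. Given that the round is reached, Lemma~\ref{lem:erase}(b) gives $Ex_j^2\le Cj^8(5/4)^j$, and hence $Ex_j^{5/4}\le C(5/4)^{2j/3}$. It follows that
\begin{equation}\label{eq:sums}
\sum_jq_jn_j\le Cd^2x,\qquad\sum_jq_jEx_j^{5/4}\le Cx^{2/3}.
\end{equation}
By Lemma~\ref{lem:pilot}, a pilot run in round $j$ costs at most $Cx_j^{5/4}d^3\log d$ simulations on average. By \eqref{eq:sums} and Lemma~\ref{lem:correct}, the call itself uses at most $Cx\,d^3\log d$ simulations on average, and the expected total size of its requests is at most $C_2x^{2/3}$, where $C_2$ depends only on $L$.

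Give a call of size $x$ the weight $x+C_3$, with $C_3$ so large that
\[
C_2x^{2/3}+\tfrac12C_3\le\tfrac34(x+C_3)\qquad\text{for all }x\ge1 .
\]
The expected total weight of the requests made by a call is then at most $3/4$ of its own weight.

We remove the oracle by the usual truncation argument \citep{huber17}. Let $\mathcal A_i$ be the algorithm in which only the calls at recursion depth $i$ are answered by the oracle. By induction on $i$, it terminates and returns an exact label. It consults the oracle with probability at most $2^{-i}$, and until then it coincides with $\mathsf{Label}$. Letting $i\to\infty$ shows that $\mathsf{Label}$ terminates almost surely and is exact. In each $\mathcal A_i$ the expected total weight of all calls is at most $4(x+C_3)$, so the expected number of simulations is at most $Cx\,d^3\log d$. Monotone convergence gives the same bound for $\mathsf{Label}$. \hfill$\square$

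\bigskip
\noindent{\it Proof of Theorem~\ref{thm:swap}.} \emph{Exactness.} Given $\Delta$, the last two steps accept with probability $g(\beta^T\Delta)$, where
\[
g(t)=\sum_{j=1}^k\min\left\{\binom kj,\binom k{j-1}\right\}\sigma(t)^j\sigma(-t)^{k-j}.
\]
Replacing $j$ by $k+1-j$ shows that $g(t)=e^tg(-t)$. Let $p(y)=\prod_{i=0}^m\sigma(y_i\beta^TX_i)$, which is proportional to $\exp\{\beta^TU(y)\}$. Then
\begin{equation}\label{eq:flow}
\sigma(-\beta^Tx_o)\,\alpha(\theta,\theta')=E\sum_{y,y'}\frac{p(y)\,g\big(\beta^T\{U(y')-U(y)\}\big)}{\max(|\mathcal C_+|,|\mathcal C_-|)} .
\end{equation}
The sum is over pairs with a common code and with $y_0=-1$, $y_0'=1$, and the sets $\mathcal C_\pm$ are those of that code. Interchanging $\theta$ and $\theta'$ changes the sign of $\beta$ and preserves the law of the $X_i$. The code is an odd function of $y$. After negating all labels, $\sigma(\beta^Tx_o)\alpha(\theta',\theta)$ is therefore given by \eqref{eq:flow} with $y$ and $y'$ interchanged in the numerator. The two numerators are equal because $g(t)=e^tg(-t)$. This proves \eqref{eq:db}.

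\emph{Cost.} If $y$ and $y'$ have the same code, then $\Delta=U(y')-U(y)$ lies in the range of $\Gamma$, and $\Gamma^{-1/2}\Delta$ has Euclidean length at most $2\sqrt d\,m^{-5}$. So $(u^T\Delta)^2\le4dm^{-10}\sum_i(u^TX_i)^2$ for every $u$. Also $\|\beta\|\le1$, since $t^2\sigma'(t)\le1$. Hence
\[
|\beta^T\Delta|\le\|\Delta\|_*\le\zeta:=2\sqrt d\,m^{-5}\Big(\sum_{i=0}^m\|X_i\|_*^2\Big)^{1/2}.
\]
By \eqref{eq:four} and $m\ge d$,
\begin{equation}\label{eq:zeta}
E\zeta^4\le C(m^{-14}+m^{-18}\|x_o\|_*^4).
\end{equation}
By Lemmas~\ref{lem:pilot} and~\ref{lem:correct} and Theorem~\ref{thm:label}, a run of $\mathsf{Correct}(\Delta,0,m^2)$ has conditional expected cost at most
\[
C(1+m^8\zeta^4)\,d\log d+Cm^{-2}(d^2+m^4\zeta^2)\,d\log d\le C(1+m^8\zeta^4)\,d\log d .
\]
There are at most $k\le2m/(d\log m)$ runs, so \eqref{eq:zeta} gives the stated cost.

\emph{Acceptance.} Now let $(X_0,Y_0)$ be a further replicate. By \eqref{eq:four} and \eqref{eq:zeta}, $E\zeta\le Cm^{-7/2}$. The density of $P_\theta$ with respect to $(P_\theta+P_{\theta'})/2$ is $2\sigma(-\beta^Tx)$. Thus $\int\alpha\,dP_\theta$ is twice the mean of \eqref{eq:flow} over $x_o=X_0$. With $p_0=\sigma(\beta^TX_0)$, we also have $\int\alpha_{\rm MH}\,dP_\theta=2E\min(p_0,1-p_0)$.

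Unimodality of the binomial coefficients gives
\[
g(0)=1-2^{-k}\binom k{\lfloor k/2\rfloor}\ge1-k^{-1/2},
\]
and coupling the $k$ signs gives $|g(t)-g(0)|\le k|t|$. Values of $p(y)$ with a common code differ by a factor of at most $e^\zeta$, so for each code
\[
p(\mathcal C_-)\min(1,|\mathcal C_+|/|\mathcal C_-|)\ge e^{-\zeta}\min\{p(\mathcal C_-),p(\mathcal C_+)\}.
\]
Let $O$ be the code of $Y$, let $\mathbf X=(X_0,\dots,X_m)$, and put $\tilde p=P(Y_0=1\mid\mathbf X,O)$. Summing over codes,
\[
\tfrac12\int\alpha\,dP_\theta\ge E\min(\tilde p,1-\tilde p)-k^{-1/2}-(k+1)E\zeta .
\]
The integral in the theorem is therefore at most $2E|\tilde p-p_0|+2k^{-1/2}+2(k+1)E\zeta$. The last two terms are $O\{(d\log m/m)^{1/2}\}$.

For the first term we use conditional mutual information, in the manner of \citet{sz20}. The vector $\Gamma^{-1/2}U(y)$ has length at most $\frac12\sqrt{m+1}$, so there are at most $m^{6d}$ codes. The pairs $(X_i,Y_i)$ are exchangeable, $O$ is a symmetric function of them, and the $Y_i$ are independent given $\mathbf X$. Hence
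\[
(m+1)\,I(Y_0;O\mid\mathbf X)=\sum_{i=0}^mI(Y_i;O\mid\mathbf X)\le I(Y;O\mid\mathbf X)\le6d\log m .
\]
Pinsker's inequality now gives $E(\tilde p-p_0)^2\le3d\log m/(m+1)$. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem~\ref{thm:lower}.} We may assume that both expected costs are finite. Let $\varphi(s)=w^Ts$, and let $\mu$ and $\varsigma^2$ be its mean and variance under $P_{\theta'}$. Replace $P_{\theta'}$ by its exponential tilt proportional to $e^{\epsilon\varphi}P_{\theta'}$, leaving the rest of the model unchanged. For small $\epsilon$, (A1) and (A2) still hold. The Kullback--Leibler divergence of $P_{\theta'}$ from the tilt is $\epsilon^2\varsigma^2/2+o(\epsilon^2)$.

Consider either direction of the move, with cost $N$ and acceptance probability $\alpha$, and suppose that the tilt changes $\alpha$ to $\alpha e^z$. By Wald's identity and the data processing inequality, the divergence between the two decisions is at most $N$ times the divergence for one simulation \citep[Lemma 1]{kcg16}. The former is at least $\alpha(e^z-1-z)$. Hence
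\[
|z|\le\{1+o(1)\}\,|\epsilon|\,\varsigma\,(N/\alpha)^{1/2}.
\]
By exactness, the values of $z$ for the two directions differ by the change in $\log f_{\theta'}(s_o)$, which is $\epsilon\{\varphi(s_o)-\mu\}+O(\epsilon^2)$. Letting $\epsilon\to0$,
\[
\frac{|\varphi(s_o)-\mu|}{\varsigma}\le\left\{\frac{N(\theta,\theta')}{\alpha(\theta,\theta')}\right\}^{1/2}+\left\{\frac{N(\theta',\theta)}{\alpha(\theta',\theta)}\right\}^{1/2}.
\]
The supremum of the left side over $w$ is $D_{\theta'}$, which gives \eqref{eq:lower}.

For the second claim, let $x_o=X$ be random, and put $\omega=\alpha/\alpha_{\rm MH}\in[0,1]$ and $h=\sigma(-|\beta^TX|)$. Both acceptance probabilities are at least $\omega h$. Also
\[
1+D_{\theta'}^2=X^T(E_{\theta'}XX^T)^{-1}X\ge\|X\|_*^2/(2L^2).
\]
So \eqref{eq:lower} yields
\[
N(\theta,\theta')+N(\theta',\theta)\ge\omega h\|X\|_*^2/(4L^2)-1/2 .
\]
Now $E(h\|X\|_*^2)\ge E\{\sigma'(\beta^TX)\|X\|_*^2\}=d$. The hypothesis says that $2E\{(1-\omega)h\}\le1/(4L^4)$. By the Cauchy--Schwarz inequality and \eqref{eq:four}, $E\{(1-\omega)h\|X\|_*^2\}\le d/2$. Thus $E(\omega h\|X\|_*^2)\ge d/2$, and the claim follows. \hfill$\square$

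\bigskip
\noindent{\it Proof of Theorem~\ref{thm:hull}.} Fix $w\ne0$ and $\delta>0$, and let $\mathcal H=\{s:w^T(s-s_o)\le-\delta\}$. For $0<\epsilon<1$, let $Q_\epsilon$ be the probability measure proportional to $(\mathbf 1_{\mathcal H}+\epsilon\mathbf 1_{\mathcal H^c})P_\theta$. The model which has $Q_\epsilon$ at $\theta$, and its tilt by $\exp(\lambda w^Ts)$ elsewhere, satisfies (A1) and (A2). The mean of $\hat f$ under the tilt is at most one, so the hypothesis gives
\[
E_{Q_\epsilon}\hat f\le\int e^{\lambda w^T(s-s_o)}\,Q_\epsilon(ds).
\]
Since $dQ_\epsilon/dP_\theta\ge1$ on $\mathcal H$, the left side is at least $E_\theta(\hat f;\ \text{all simulations lie in }\mathcal H)$. Letting $\epsilon\to0$ and then $\lambda\to\infty$ shows that this expectation is zero. If $s_o$ is outside the convex hull of the simulations, they all lie in such a half-space with rational $w$ and $\delta$. This proves the first claim.

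Take $w=\{\operatorname{var}_\theta(S)\}^{-1}(s_o-E_\theta S)$. If $s_o$ is in the convex hull, some simulation satisfies $w^T(S-s_o)\ge0$. Each simulation does so with probability at most $\exp(-D_\theta^2/2)$, independently of the decision to draw it. A union bound completes the proof. \hfill$\square$

\end{document}
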